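# Four Clients' Worth of Data: The Limit of Model Secrecy in Un-Encrypted Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients who want to keep a jointly trained model from the server usually encrypt their updates. FLUE proposed to obtain this protection from coded proxies and private decoding, without keys. This paper determines when any such method can work. The server sees every message and holds $k$ times as much data as one client. For high-dimensional Gaussian estimation with many clients who reach centralized accuracy, there are two sharp thresholds. If $k<1$, the server can be denied any gain. If $1<k<4$, it must gain, but its error can be kept above a constant independent of the number of clients. If $k>4$, every protocol leaves it with at most $k/(k-4)$ times the clients' error. A constant $k$ also suffices for bounded noisy regression and classification. For noiseless labels no constant suffices, and the best protection is of order $e^{-k}$.

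*Keywords: Federated Learning, Model Secrecy, Coding, Public Discussion*

## 1 Introduction

A trained model is often the most valuable thing a federation owns, and current systems hide it from the server by cryptography [1, 2]. Atallah's FLUE [3] pursues the same goal without encryption. Its clients send coded proxies and decode them with privately chosen matrices, so that the server should never learn the weights. No proof of this secrecy is given. The goal is nevertheless reasonable: the clients' datasets come from one unknown model, so each dataset can serve as a noisy decoding key. We ask how much data the server needs to defeat every scheme of this kind.

Maity and Chakrabarti [4] study model protection for particular algorithms, against an eavesdropper on one uplink. Our source model is the satellite model of Maurer [5], who showed that public discussion can create a secret key even against an eavesdropper with much better data. Csiszár and Narayan [6] found the multiterminal key capacity, and Tyagi, Narayan and Gupta [7] characterized secure computation. Both characterizations concern an eavesdropper without data. With eavesdropper data, the closest works study secure omniscience [8] and the secure CEO problem [9]. They measure leakage by entropy, which can remain large even when the eavesdropper's estimate is accurate. To our knowledge, no threshold on the eavesdropper's sample size was known for the error it can achieve against arbitrary interactive learning.

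One might expect the threshold to be one client's worth of data, since the server could then imitate a client. That argument fails because the messages can be tailored to the datasets that actually take part. We show that in the Gaussian model tailoring is worth exactly a factor of four.

### 1.1 Key Contributions

- An inequality, valid for every un-encrypted protocol, that compares a participating dataset with fresh data.
- A proof that more than four clients' worth of data gives the server the federation's accuracy up to a constant factor.
- A three-round algorithm showing that four cannot be lowered.
- A second sharp threshold, at one client's worth, for denying the server any gain.
- Extensions to general noisy models, and bounds that match within a factor $e$ for binary labels that may be noiseless.

Section 2 gives the model and Section 3 the algorithm. Sections 4 and 5 state the results, and Section 6 concludes. Appendix A proves the main inequality, Appendices B–E prove the theorems, and Appendix F lists the published facts (F1)–(F6) that we use.

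Logarithms are natural, except in the binary entropy $h_2$. We write $\bar\Phi$ for the standard normal tail and $B(P,Q)=-\log\int\sqrt{dP\,dQ}$.

## 2 Problem Setup

**Assumption 1 (data).** A parameter $\theta$ is drawn from a known prior. Given $\theta$, all samples are independent, with density $p_\theta$ relative to a probability measure $\mu$. Each of $n\ge2$ clients holds a dataset $X_i$ of $m$ samples. The server holds a dataset $Y$ of $t=km$ samples. We put $X=(X_1,\dots,X_n)$ and $N=nm$.

**Assumption 2 (un-encrypted protocol).** There are independent public coins and private coins for each client. In each of finitely or countably many slots, the public coins and earlier messages select a client. That client sends a measurable function of these, its data and its coins. The transcript $\Pi$ consists of the public coins and all messages. The server sees $\Pi$ and uses $Y$ only afterwards. All spaces are standard Borel.

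Messages may be real-valued, and aggregates computed by the server are functions of $\Pi$. FLUE satisfies Assumption 2 when its coordinated parameters pass through the server. We absorb the coins of client $i$ into $X_i$, which changes no likelihood ratio.

**The Gaussian model.** For $s>0$ and any real $k>0$, let
$$\theta\sim\mathcal N(0,sI_d),\qquad X_i=\theta+Z_i,\qquad Y=Y_k=\theta+Z_0/\sqrt k,$$
with independent standard normal vectors $Z_0,\dots,Z_n$. Mean estimation and least squares with orthogonal designs reduce to this form by sufficiency. The errors of the clients and the server are
$$\delta=\frac1{nd}\sum_i\mathbb E\|\theta-\mathbb E[\theta\mid X_i,\Pi]\|^2,\qquad M(k)=\frac1d\,\mathbb E\|\theta-\mathbb E[\theta\mid Y_k,\Pi]\|^2 .$$
Without the transcript, the server's error is $M_0(k)=s/(1+ks)$. Pooling all client data gives error $M_0(n)$.

## 3 Main Algorithm

The algorithm, Tailored Aggregation of Grouped Signs (TAGS), protects the signs of some coordinates of size about $a$. The server misreads such a sign when its noise has size $a$, which has probability about $e^{-ka^2/2}$. A client with noise of that size observes a value near zero, so it can say so publicly and receive help. It is misled without warning only by noise of size about $2a$, which has probability about $e^{-2a^2}$. The exponents cross at $k=4$.

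### 3.1 TAGS: Initialization

Fix $k<4$ and $\gamma\in(0,1)$ with $(2-\gamma)^2>k$. For $a>3$, let $w$ be the least odd integer at least $3a/\gamma$, and put
$$\beta=3e^{-(2-\gamma)^2a^2/2},\qquad \alpha=\bar\Phi\Big(\sqrt{k\,((a+3)^2+25w)}\Big),$$
$$p_H=\mathbb P(a+1\le|\theta_1|\le a+2),\qquad p_L=\mathbb P(3\le|\theta_1|\le4).$$
Since $w=O(a)$, we have $\log\alpha\sim-ka^2/2$. We can therefore fix $a$, depending only on $k,s,\gamma$, so that
$$8\beta<\tfrac12,\qquad h_2(8\beta)\le\alpha/2,\qquad 2^we^{-3a^2}\le\beta/3,\qquad wp_H\le p_L. \tag{1}$$
Finally, put $r=\lceil n\bar\Phi(\gamma a/2)\rceil$.

### 3.2 Forming the Groups and the Matrix $\mathbf H$

The groups depend only on the magnitudes $|X_{ij}|$ and on public coins. Put $v_j=(\frac1n\sum_iX_{ij}^2-1)_+^{1/2}$.

- Coordinate $j$ is a *head* if $v_j\in[a+1,a+2]$ and the set $\{i:|X_{ij}|<(1-\gamma)a\}$ has at most $r$ elements. Its *tag* is a uniformly random $r$-subset of $[n]$ containing this set.
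- Coordinate $j$ is a *helper* if $v_j\in[3,4]$ and the set $\{i:|X_{ij}|\ge\gamma a/2\}$ has at least $r$ elements. Its tag is a uniformly random $r$-subset of this set.

Tags use independent coins. For each of the $\binom nr$ tags, form $\lfloor dp_H/(2\binom nr)\rfloor$ disjoint groups, each with one head and $w$ helpers carrying that tag. Use a fixed rule that depends only on types and tags. If there are too few heads or helpers, all clients publish their data and stop.

Let $J\sim dp_H/2$ be the number of groups. By (F6), choose a binary parity-check matrix $\mathbf H$ with at most $Jh_2(8\beta)+1$ rows, for a code of length $J$ and distance greater than $8\beta J$.

### 3.3 TAGS: General Form

1. Every client publishes all magnitudes $|X_{ij}|$, and the groups are formed.
2. Client $i$ publishes its signs outside the groups. For each group $G$, with head $j_0$ and tag $T$, it publishes $\operatorname{sgn}(X_{ij_0}X_{ij})$ for every helper $j$. Let $\tau_j$ be the majority of these $n$ signs. The client privately sets
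$$b_{iG}=\begin{cases}\operatorname{sgn}X_{ij_0},&i\notin T,\\ \text{the majority of }\tau_j\operatorname{sgn}X_{ij}\text{ over the helpers }j,&i\in T.\end{cases}$$
3. Identify signs with elements of $\mathbb F_2$. Client $i$ publishes the proxy $\mathbf Hb_i$. Client $l$ decodes $b_i+b_l$ as a lightest vector with syndrome $\mathbf Hb_i+\mathbf Hb_l$. It then reconstructs all datasets and outputs the centralized posterior mean.

**Remark 1.** Publishing relative signs goes back to Maurer [5], and publishing reliabilities appears in [10]. Common syndromes are due to Körner and Marton [11]. Sorting coordinates by the set of users who received them is used for erasure channels in [12]. The new step is to repair all unsure clients with $O(a)$ selected helpers, too few to change the server's exponent $ka^2/2$.

## 4 Secrecy Analysis

**Theorem 1.** *Consider the Gaussian model with any $s>0$.*

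*(a) If $k<1$, then for every sufficiently large $n$ there are one-round protocols with $\delta\to M_0(n)$ and $M(k)\to M_0(k)$ as $d\to\infty$.*

*(b) For all $k,n,d$, every protocol satisfies*
$$M(k)\le\frac{s}{k+ks}+\frac{\delta}{1+s}.$$

*(c) If $k<4$, there is $c=c(k,s)>0$ such that, for every sufficiently large $n$, TAGS gives $\delta\to M_0(n)$ and $\liminf M(k)\ge c$ as $d\to\infty$.*

*(d) If $k>4$, then for all $n,d$, every protocol satisfies*
$$M(k)\le\frac{k}{k-4}\,\delta .$$

For large $n$ and $d\to\infty$, clients who reach centralized accuracy can therefore enforce the following.

| Server's data | Largest error that can be forced on the server |
|---|---|
| $k<1$ | $M_0(k)$, as if it had seen no messages |
| $1<k<4$ | below $M_0(k)$, but bounded away from zero uniformly in $n$ |
| $k>4$ | of order $1/n$, like the clients' error |

For example, a server with eight clients' worth of data has at most twice the clients' error, even in a federation of a million. The upper threshold does not need the Gaussian prior.

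**Theorem 2.** *Replace the Gaussian prior by any prior with finite second moment. For $k>4$, every protocol satisfies*
$$M(k)\le\frac{4k\,\delta}{k-4}+\frac{32}{(k-4)^2\,n}.$$
*If the clients' average error is at most $\delta$ at every point of a compact set $\Theta\subset\mathbb R^d$, then a single server estimator meets this bound at every $\theta\in\Theta$.*

**Remark 2.** Parts (a) and (b) adapt the omniscience method and its converse [6] to squared error. Parts (c) and (d) are the main results. The server is computationally unrestricted throughout. TAGS needs $d$ exponentially large in $n$, and its constant $c$ is very small, so its purpose is to locate the threshold.

## 5 Learning Rate of the Server

For general models we use excess logarithmic loss. Let $\Delta_i$ be the minimum of $\mathbb E\,\mathrm{KL}(p_\theta\|q)$ over densities $q$ computed from $(X_i,\Pi)$, and put $\Delta=\frac1n\sum_i\Delta_i$. Let $R(t)$ be the same minimum over $q$ computed from $\Pi$ and $t$ server samples.

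We assume that $\iota=I(\theta;X)/N$ is finite. By the chain rule, $\iota$ is the average excess loss of a centralized Bayes learner over its first $N$ samples. Write $D_{1+\lambda}(p\|q)=\lambda^{-1}\log\int p^{1+\lambda}q^{-\lambda}d\mu$.

**Theorem 3 (noisy models).** *Suppose that the densities are positive and that, for some $\lambda,\Gamma>0$, we have $D_{1+\lambda}(p_\theta\|p_{\theta'})\le\Gamma B(p_\theta,p_{\theta'})$ for all $\theta,\theta'$. If $k>\Gamma$, every protocol satisfies*
$$R(km)\le\frac{\Gamma}{k-\Gamma}\Big(k\Delta+\frac\iota\lambda\Big).$$
*In particular, consider regression $y=f_\theta(x)+\mathcal N(0,\sigma^2)$ with a known feature law and $|f_\theta-f_{\theta'}|\le b\sigma$. Every $\Gamma>4+b^2/2$ is admissible, with $\lambda$ depending only on $b$ and $\Gamma$. In any model with $|\log(p_\theta/p_{\theta'})|\le b$, one may take $\lambda=1$ and $\Gamma=2(1+e^{b/2})^2$.*

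The constant $\Gamma$ does not depend on the number of parameters, so the result covers neural networks with bounded outputs. The next theorem needs no noise. Its hypothesis holds for every problem with $L$ labels and a known feature law.

**Theorem 4 (arbitrary labels).** *Suppose that $p_\theta\le L$ for all $\theta$, and put*
$$\eta=\inf_{K\in\{1,2,\dots\}}\Big[\frac LK+K\iota+\log(L+K)\sqrt{K\iota/2}\Big],$$
*which tends to zero with $\iota$.*

*(a) For $k\ge1$, every protocol satisfies*
$$R(km)\le e^{1-k}\log L+2\Delta+\eta .$$

*(b) For all $k,\varepsilon>0$, there are a noiseless model with $L=2$, sizes $n,m$ and a protocol such that $\Delta\le\varepsilon$, $\eta\le\varepsilon$ and*
$$R(\lfloor km\rfloor)\ge(e^{-k}-\varepsilon)\log2 .$$

Thus, against accurate clients with binary labels, $\log(1/\varepsilon)+O(1)$ clients' worth of data gives the server excess loss $\varepsilon$. In the worst case this much is necessary.

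**Remark 3.** The loss concerns the whole law of a sample. An unknown feature distribution must be included in $\theta$, since it could itself supply a key.

## 6 Conclusion

Coding can hide a model without encryption, but only from a server with little data. In the Gaussian model, full protection ends at one client's worth. Beyond four clients' worth, the server's error is within a constant factor of the clients'. Further clients, rounds or private randomness do not help.

We have not determined the behavior at exactly $k=1$ and $k=4$, or the optimal error between them. It is also open whether the threshold four can be attained with dimension polynomial in $n$.

## Appendix A: The Fundamental Inequality

Let $\ell_\theta$ be the density of a client's dataset relative to a fixed probability measure. Let $P_*$ be the law of $(X,\Pi)$ when the datasets are drawn independently from that measure. Let $\nu_i$ be the law of $X_i$ given $\Pi$ under $P_*$. For a density $f$, define the $\Pi$-dependent objects
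$$A_i(f)=\int f\,d\nu_i,\qquad A(f)=\prod_iA_i(f),\qquad dW_i^f=\frac{f\,d\nu_i}{A_i(f)} .$$
We write $W_i^\theta$ for $W_i^{\ell_\theta}$. The first lemma is the standard rectangle property of protocols.

**Lemma 1.** *If the datasets are independent with density $f$, then $\Pi$ has density $A(f)$ relative to its law under $P_*$. The law of $X$ given $\Pi$ is $\bigotimes_iW_i^f$. For every positive $f'$ with $A(f')<\infty$,*
$$\sum_i\log\frac{dW_i^f}{dW_i^{f'}}(X_i)=\sum_i\log\frac{f(X_i)}{f'(X_i)}-\log\frac{A(f)}{A(f')} . \tag{2}$$

**Proof.** Under $P_*$, the datasets are independent given the public coins. Given the past, each message is a function of one dataset, so conditioning on it preserves independence. Martingale convergence extends this to infinite transcripts. The law under $f$ has density $\prod_if(X_i)$ relative to $P_*$, and Bayes' formula gives all the claims. ∎

Let $Q_\theta$ be the law of $Y$. Let the server draw $\theta'$ from its posterior given $(\Pi,Y)$, using fresh coins. Two facts follow directly.

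- **(S)** The law of $(\theta,\theta',\Pi,Y)$ is unchanged by exchanging $\theta$ and $\theta'$.
- **(C)** Given $(\theta,\Pi)$, the data $X$ are independent of $(Y,\theta')$.

**Lemma 2.** *Suppose that $\ell_\theta>0$ and $I(\theta;Y)<\infty$. Put*
$$\Lambda=\frac1n\sum_i\log\frac{\ell_\theta(X_i)}{\ell_{\theta'}(X_i)},$$
*and suppose that $\mathbb E\Lambda^+<\infty$. Then*
$$\frac1n\sum_iI(\theta;X_i\mid\Pi)\le I(\theta;Y\mid\Pi)-\mathbb E\,B(Q_\theta,Q_{\theta'})+\mathbb E\Lambda . \tag{3}$$

**Proof.** We first bound $I(\theta;\theta'\mid\Pi)$. Since $\theta'$ is generated from $(\Pi,Y)$,
$$I(\theta;Y\mid\Pi)=I(\theta;\theta'\mid\Pi)+I(\theta;Y\mid\Pi,\theta').$$
Let $\rho$ be the law of $Y$ given $(\theta,\theta',\Pi)$. By (S), the law of $Y$ given $(\theta',\Pi)$ is $Q_{\theta'}$. Using (S) again,
$$I(\theta;Y\mid\Pi,\theta')=\mathbb E\,\mathrm{KL}(\rho\|Q_{\theta'})=\tfrac12\mathbb E\big[\mathrm{KL}(\rho\|Q_\theta)+\mathrm{KL}(\rho\|Q_{\theta'})\big].$$
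Jensen's inequality gives $\mathrm{KL}(\rho\|P)+\mathrm{KL}(\rho\|Q)\ge2B(P,Q)$. Hence
$$I(\theta;\theta'\mid\Pi)+\mathbb E\,B(Q_\theta,Q_{\theta'})\le I(\theta;Y\mid\Pi)\le I(\theta;Y)<\infty. \tag{4}$$

Next, (C) and Lemma 1 show that $X_i$ has law $W_i^\theta$ given $(\theta,\theta',\Pi)$. The chain rule and (F1) give
$$I(\theta;X_i\mid\Pi)\le I(\theta;\theta'\mid\Pi)+\mathbb E\,\mathrm{KL}(W_i^\theta\|W_i^{\theta'}). \tag{5}$$
By (2), the last terms sum to $\mathbb EV$, where
$$V=n\Lambda-S,\qquad S=\log\frac{A(\ell_\theta)}{A(\ell_{\theta'})}.$$
Here $A(\ell_\theta)$ is almost surely positive and finite by Lemma 1, and so is $A(\ell_{\theta'})$ by (S).

As $V$ is a conditional log-likelihood ratio, $\mathbb Ee^{-V}\le1$. Thus $S^+\le n\Lambda^++V^-$ is integrable. By (S), the variables $S$ and $-S$ have the same law. Therefore $S$ is integrable and $\mathbb ES=0$, so $\mathbb EV=n\,\mathbb E\Lambda$. Average (5) over $i$ and use (4). ∎

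Haussler and Opper [13] also bound mutual information from above by relative entropy and from below by Hellinger affinity. The point of the posterior draw here is that the protocol's contribution $S$ has mean zero.

The chain rule gives
$$I(\theta;Y\mid\Pi)\le I(\theta;X_i\mid\Pi)+I(\theta;Y\mid\Pi,X_i). \tag{6}$$
Averaging (6) and using (3), we obtain
$$\mathbb E\,B(Q_\theta,Q_{\theta'})\le\frac1n\sum_iI(\theta;Y\mid\Pi,X_i)+\mathbb E\Lambda . \tag{7}$$

**Lemma 3.** *Let $\Theta_K$ consist of $K$ conditionally independent posterior draws given $(\Pi,Y)$. Then $I(\Theta_K;X,\Pi\mid\theta)\le K\,I(\theta;X)$.*

**Proof.** Given $\theta$, the sample $Y$ is independent of $(X,\Pi)$. Hence
$$I(\Theta_K;X,\Pi\mid\theta)\le I(\Theta_K;X,\Pi\mid\theta,Y)\le I(\Theta_K;\theta,X,\Pi\mid Y)=I(\Theta_K;\Pi\mid Y).$$
Conditional independence of the draws and (S) bound this by $K\,I(\theta;\Pi\mid Y)$. Finally, $I(\theta;\Pi\mid Y)\le I(\theta;\Pi)\le I(\theta;X)$. ∎

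## Appendix B: Analysis of Arbitrary Protocols in the Gaussian Model

Put $\bar Z=\frac1n\sum_iZ_i$. Direct calculation gives
$$B(Q_\theta,Q_{\theta'})=\tfrac k8\|\theta-\theta'\|^2,\qquad \Lambda=\tfrac12\|\theta-\theta'\|^2+\langle\bar Z,\theta-\theta'\rangle, \tag{8}$$
and $\mathbb E\|\theta-\theta'\|^2=2dM(k)$. Lemma 2 therefore applies to every prior with finite second moment. The function $M$ is nonincreasing. Applying (F2) conditionally gives
$$I(\theta;Y_k\mid\Pi)=\frac d2\int_0^kM(u)\,du,\qquad \frac1n\sum_iI(\theta;Y_k\mid\Pi,X_i)\le\frac{kd\delta}2. \tag{9}$$

**Lemma 4.** *Under the Gaussian prior, every protocol satisfies*
$$\frac1n\sum_iI(\theta;X_i\mid\Pi)\le I(\theta;Y_4\mid\Pi).$$

**Proof.** Apply (3) with $k=4$. The squared terms in (8) cancel, and $\mathbb E\langle\bar Z,\theta\rangle=0$. It remains to show that $\mathbb E\langle\bar Z,\theta'\rangle\ge0$.

The Gaussian posterior formula gives
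$$n\bar Z+kY-(k+\tfrac1s)\theta=(n+k+\tfrac1s)\big(\mathbb E[\theta\mid X,Y]-\theta\big).$$
This vector is uncorrelated with $\theta'$, which is generated from $(X,Y)$ and independent coins. Moreover, $\mathbb E\langle\theta,\theta'\rangle=d(s-M(k))$, and (S) gives $\mathbb E\langle Y,\theta'\rangle=ds$. Therefore
$$n\,\mathbb E\langle\bar Z,\theta'\rangle=d\big[(k+\tfrac1s)(s-M(k))-ks\big]=d\Big[1-\frac{M(k)}{M_0(k)}\Big]\ge0 .\qquad∎$$

**Proof of Theorem 1(d).** Lemma 4, (6) and (9) give $\int_0^kM\le\int_0^4M+k\delta$. Hence $(k-4)M(k)\le\int_4^kM\le k\delta$. ∎

**Proof of Theorem 1(b).** Use (F1) and (2), with $f=\ell_\theta$ and with $f'$ the marginal density of $X_1$. The expectation of $\log(A(f)/A(f'))$ is an average relative entropy, so it is nonnegative. Thus
$$\frac1n\sum_iI(\theta;X_i\mid\Pi)\le I(\theta;X_1)=\frac d2\log(1+s).$$
Apply (F3) conditionally on $\Pi$, followed by Jensen's inequality. With (6) and (9), this gives
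$$-\log(1-kM(k))\le\log(1+s)+k\delta .$$
Hence $1-kM(k)\ge(1-k\delta)/(1+s)$, which is the claim. ∎

**Proof of Theorem 2.** Put $g=(k-4)/4$. Substitute (8) and (9) into (7), and use Cauchy–Schwarz with $\mathbb E\|\bar Z\|^2=d/n$. We get
$$gM(k)\le\frac{k\delta}2+\sqrt{\frac{2M(k)}n}\le\frac{k\delta}2+\frac{gM(k)}2+\frac1{gn}.$$
Rearranging proves the first claim.

For the second, all laws of $(\Pi,Y)$ are dominated by one probability measure. In its $L^2$ space, the estimators with values in the convex hull of $\Theta$ form a weakly compact convex set. On this set the risk at each $\theta$ is convex and norm-continuous, hence weakly lower semicontinuous. Every finitely supported prior on $\Theta$ has Bayes risk within the stated bound. The minimax theorem now gives the required estimator. ∎

## Appendix C: Analysis of TAGS

This appendix proves Theorem 1(c). Call a head $j$ *regular* if all of the following hold:

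- $a\le|\theta_j|\le a+3$;
- at least $0.9n$ clients have $\operatorname{sgn}X_{ij}=\operatorname{sgn}\theta_j$;
- at most $\beta n/3$ clients have $X_{ij}\operatorname{sgn}\theta_j\le-(1-\gamma)a$.

Call a helper regular if $2\le|\theta_j|\le5$ and at least $0.9n$ clients have the correct sign. A group is regular if all its coordinates are.

**Lemma 5.** *For large fixed $n$, the groups can be formed with probability tending to one as $d\to\infty$. Given all types and tags, the groups are independent. Each is irregular with the same probability $\varepsilon_n$, and $\varepsilon_n\to0$ as $n\to\infty$.*

**Proof.** Fix $\theta_j$ and let $n\to\infty$. By the law of large numbers, $v_j\to|\theta_j|$. If $|\theta_j|\ge a$, the limiting fraction of clients with $|X_{ij}|<(1-\gamma)a$ is at most $\bar\Phi(\gamma a)$. For every $\theta_j$, the limiting fraction with $|X_{ij}|\ge\gamma a/2$ is at least $2\bar\Phi(\gamma a/2)$.

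The limit $\bar\Phi(\gamma a/2)$ of $r/n$ lies strictly between these two bounds. So the indicators of being a head and a helper converge almost surely to those of $|\theta_j|\in[a+1,a+2]$ and $|\theta_j|\in[3,4]$. On these events the coordinate is eventually regular, because $\bar\Phi(3)<0.1$ and $\bar\Phi((2-\gamma)a)\le\beta/6$.

For large $n$, heads therefore have probability above $p_H/2$. By (1), helpers have probability above $wp_H/2$. Exchangeability of the clients makes the tags uniform, and makes the probability of regularity independent of the tag. The coordinates are independent and identically distributed, and each type and tag depends only on its own coordinate and coins. The claims follow, using the law of large numbers in $d$. ∎

From now on, condition on types and tags for which the groups exist. For a group $G$ with head $j_0$, put $\omega_G=\operatorname{sgn}\theta_{j_0}$.

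**Lemma 6.** *If $\varepsilon_n\le\beta/3$, every client recovers $X$ with probability tending to one as $d\to\infty$.*

**Proof.** In a regular group, at least $0.8n$ of the signs defining $\tau_j$ are correct. Hence $\tau_j=\operatorname{sgn}(\theta_{j_0}\theta_j)$.

Fix a client $i$ and choose a group uniformly, so that its tag $T$ is uniform. The event $b_{iG}\ne\omega_G$ can occur in three ways.

1. The group is irregular. This has probability at most $\beta/3$.
2. The group is regular and $i\notin T$. Then $X_{ij_0}\omega_G\le-(1-\gamma)a$. After averaging over $T$, the law of the head is exchangeable in the clients. Regularity therefore bounds this probability by $\beta/3$.
3. The group is regular and $i\in T$. Then more than half of the client's helper signs are wrong. Given $\theta$, the magnitudes and the public coins, these signs are independent. Since $|X_{ij}|\ge\gamma a/2$, a helper with $|\theta_j|\ge2$ has the wrong sign with probability $(1+e^{2|\theta_j||X_{ij}|})^{-1}\le e^{-2\gamma a}$. By (1), this case has probability at most $2^we^{-\gamma aw}\le\beta/3$.

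The expected Hamming distance between $b_i$ and $\omega$ is thus at most $\beta J$. The groups are independent, so with probability tending to one all $n$ distances are at most $2\beta J$. Then $b_i+b_l$ has weight at most $4\beta J$ and is decoded correctly.

The product $b_{iG}\operatorname{sgn}X_{ij_0}$ is determined by the first two rounds. Hence $b_i$ and those rounds determine $X_i$. ∎

Even when decoding fails, the reconstructed data have the correct magnitudes. Each output coordinate therefore has a fourth moment bounded independently of $d$. Cauchy–Schwarz shows that failures contribute $o(1)$ to the error, so $\delta\to M_0(n)$.

**Lemma 7.** *Let $p_*\in(0,\frac12)$ satisfy $h_2(p_*)=\alpha/3$. If $\varepsilon_n\le p_*/2$, then $\liminf_{d\to\infty}M(k)\ge a^2p_Hp_*/4$.*

**Proof.** Entropies in this proof are in bits. Give the server the additional information $O$ consisting of the public coins, all $(\theta_j,X_{1j},\dots,X_{nj})$ outside the groups, and the products $\omega_G\cdot(\theta_j,X_{1j},\dots,X_{nj})$ for $j\in G$.

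Negating the parameters and data of one group preserves their law and leaves $O$ unchanged. So $\omega$ is uniform given $O$. The first two rounds and all products $b_{iG}\omega_G$ are functions of $O$. By linearity of the syndrome, $\Pi$ is a function of $(O,\mathbf H\omega)$.

Given $O$, the server observes $\omega_Gu_G$ in independent noise of variance $1/k$, where $u_G=\omega_G(\theta_j)_{j\in G}$ is known. The best test for $\omega_G$ errs with probability $\bar\Phi(\sqrt k\|u_G\|)$. For a regular group this is at least $\alpha$. Since $h_2(p)\ge2\min(p,1-p)$,
$$H(\omega\mid O,Y)=\sum_GH(\omega_G\mid O,Y)\ge2(1-\varepsilon_n)\alpha J\ge\alpha J .$$
By (1), the syndrome $\mathbf H\omega$ has at most $\alpha J/2+1$ bits. For large $d$, therefore,
$$H(\omega\mid\Pi,Y)\ge H(\omega\mid O,Y,\mathbf H\omega)\ge\alpha J/3 .$$

By Fano's inequality and concavity of $h_2$, any estimator gets the head's sign wrong in an expected fraction at least $p_*$ of the groups. A wrong sign in a regular group costs squared error at least $a^2$. The expected total squared error is thus at least $a^2(p_*-\varepsilon_n)J$. Now use $J/d\to p_H/2$ and Lemma 5. ∎

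The constant in Lemma 7 does not depend on $n$. This proves Theorem 1(c). ∎

## Appendix D: Analysis Below One Client's Worth of Data

**Proof of Theorem 1(a).** Fix $\kappa\in(k,1)$, and take $n$ so large that
$$n\log(1+s)-\log(1+ns)>(n-1)\log(1+\kappa s).$$
Consider one coordinate. Let $U_i$ be a finite quantization of $X_i$, with the same quantizer for every client, and put $U=(U_1,\dots,U_n)$. As the quantizer is refined, $I(\theta;U_1)$ tends to $\frac12\log(1+s)$, and the error of $\mathbb E[\theta\mid U]$ tends to $M_0(n)$.

Data processing gives $I(\theta;U)\le\frac12\log(1+ns)$ and $I(U;Y_\kappa)\le\frac12\log(1+\kappa s)$. For a fine quantizer, therefore,
$$nH(U_1)-H(U)=nI(\theta;U_1)-I(\theta;U)>(n-1)I(U;Y_\kappa).$$
Equivalently,
$$\frac{H(U\mid Y_\kappa)}n>\frac{H(U\mid U_1)}{n-1}. \tag{10}$$

Each client publishes a hash of its $d$ quantized coordinates, at rate $H(U\mid Y_\kappa)/n+\varepsilon$. We apply (F5) with side information $Y_\kappa$, and with side information $U_l$ for each client $l$.

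In both cases the unknown sources are exchangeable given the side information. The entropy in the constraint for a subset is then a convex function of the subset's size, and it vanishes at size zero. So only the constraint for all unknown sources needs checking. It holds by the choice of rate and (10). Fix hashes for which all these decoders succeed with probability tending to one.

Every client now recovers the quantized data. Fano's inequality for the decoder holding $Y_\kappa$ gives $H(\Pi\mid Y_\kappa)\ge dH(U\mid Y_\kappa)-o(d)$. Comparing with the length of $\Pi$, we obtain $I(\Pi;Y_\kappa)\le dn\varepsilon+o(d)$.

As in the analysis of good channel codes [17], (F2) converts this into an error bound:
$$\int_0^\kappa(M_0-M)=\frac2d\big[I(\theta;Y_\kappa)-I(\theta;Y_\kappa\mid\Pi)\big]=\frac2dI(\Pi;Y_\kappa)\le2n\varepsilon+o(1).$$
The integrand is nonnegative, and both functions are nonincreasing. For $0<x<\kappa-k$, it follows that
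$$M(k)\ge M_0(k+x)-2n\varepsilon/x-o(1).$$
Choose a fine quantizer, then $x$ small, then $\varepsilon$ small. A diagonal sequence in $d$ completes the proof. ∎

## Appendix E: Learning Rate in General Models

### E.1 Proof of Theorem 3

Put $B_1=B(p_\theta,p_{\theta'})$, so that $B(Q_\theta,Q_{\theta'})=tB_1$. Since $I(\theta;Y)\le tI(\theta;X)<\infty$, inequality (4) gives $\mathbb EB_1<\infty$. Its derivation did not use the hypothesis on $\Lambda$.

For fixed $\theta,\theta'$ and data drawn under $\theta$,
$$\mathbb E\exp\big(\lambda[n\Lambda-ND_{1+\lambda}(p_\theta\|p_{\theta'})]\big)=1 .$$
Apply (F4) conditionally on $\theta$, and then Lemma 3. This gives $\mathbb E\Lambda^+<\infty$ and
$$\mathbb E\Lambda\le m\Gamma\,\mathbb EB_1+m\iota/\lambda .$$
By (F1) with a product reference law, $I(\theta;Y\mid\Pi,X_i)\le t\Delta_i$. Thus (7) yields $(k-\Gamma)\mathbb EB_1\le k\Delta+\iota/\lambda$. The server can output $p_{\theta'}$, and $\mathrm{KL}\le D_{1+\lambda}\le\Gamma B_1$. This proves the bound.

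For regression, put $u=(f_\theta(x)-f_{\theta'}(x))/\sigma$ and take expectations over $x$. Then
$$B_1=-\log\mathbb Ee^{-u^2/8}\ge\frac{\mathbb Eu^2}{8+b^2},$$
$$D_{1+\lambda}=\frac1\lambda\log\mathbb Ee^{\lambda(1+\lambda)u^2/2}\le\frac{1+\lambda}2e^{\lambda(1+\lambda)b^2/2}\,\mathbb Eu^2 .$$
The ratio of these bounds tends to $4+b^2/2$ as $\lambda\to0$. For bounded log-likelihood ratios,
$$D_2(p\|q)\le\int\frac{(p-q)^2}q\le(1+e^{b/2})^2\int(\sqrt p-\sqrt q)^2\le2(1+e^{b/2})^2B(p,q).\qquad∎$$

### E.2 Proof of Theorem 4(a)

Let $y_1,y_2,\dots$ be fresh samples and $Y^u=(y_1,\dots,y_u)$. By (F1), $R(u)=I(\theta;y_{u+1}\mid\Pi,Y^u)$.

**Lemma 8.** *For every $u\ge0$,*
$$\frac1n\sum_iI(\theta;X_i\mid\Pi,Y^u)\le m(R(u)+\eta).$$

**Proof.** Draw $\Theta_K=(\theta^1,\dots,\theta^K)$ independently from the posterior given $(\Pi,Y^u)$. Put
$$\bar p=\mathbb E[p_\theta\mid\Pi,Y^u],\qquad q=\frac{L+\sum_{j=1}^Kp_{\theta^j}}{L+K}.$$
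Let $\theta^0$ be one more draw. Since $p_{\theta^0}\le L$, exchangeability gives, pointwise and conditionally on $(\Pi,Y^u)$,
$$\mathbb E\frac{\bar p}q\le(L+K)\,\mathbb E\frac{p_{\theta^0}}{\sum_{j=0}^Kp_{\theta^j}}\le\frac{L+K}{K+1},$$
with $0/0=0$. By Jensen's inequality, $\mathbb E\,\mathrm{KL}(\bar p\|q)\le L/K$. Hence
$$\mathbb E\,\mathrm{KL}(p_\theta\|q)=R(u)+\mathbb E\,\mathrm{KL}(\bar p\|q)\le R(u)+L/K .$$

Given $(\Pi,Y^u)$, the draws are independent of $(\theta,X)$, so conditioning on them does not change the information in the lemma. Apply (F1) and (2) with $f'=q^{\otimes m}$:
$$\sum_iI(\theta;X_i\mid\Pi,Y^u)\le\mathbb E\sum_{z\in X}\log\frac{p_\theta(z)}{q(z)}+\mathbb E\log\frac{A(f')}{A(\ell_\theta)} .$$
We bound both terms by (F4), conditionally on $\theta$, and Lemma 3.

The function $\log q$ takes values in an interval of length $\log(L+K)$. So the first term is at most
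$$N\big[\mathbb E\,\mathrm{KL}(p_\theta\|q)+\log(L+K)\sqrt{K\iota/2}\big].$$
For fixed $f'$ and $\theta$, Lemma 1 gives $\mathbb E[A(f')/A(\ell_\theta)]\le1$. So the second term is at most $KN\iota$. Divide by $n$ and optimize over $K$. ∎

For $u\le t$, data processing and the chain rule give
$$I(\theta;X_i\mid\Pi,Y^u)\ge\sum_{j=u}^tI(y_{j+1};X_i\mid\Pi,Y^j)=\sum_{j=u}^t\big[R(j)-I(\theta;y_{j+1}\mid\Pi,Y^j,X_i)\big].$$
Each subtracted term is at most $\Delta_i$, by (F1). Define
$$F(u)=\sum_{j=u}^t(R(j)-\Delta)-m(\Delta+\eta).$$
Lemma 8 yields $F(u)\le m(R(u)-\Delta)=m(F(u)-F(u+1))$. Hence $F(u+1)\le(1-1/m)F(u)$, and $F(0)\le mR(0)\le m\log L$. Since $R$ is nonincreasing,
$$m(R(t)-2\Delta-\eta)\le F(t-m+1)\le me^{1-k}\log L.\qquad∎$$

### E.3 Proof of Theorem 4(b)

Let $\theta$ be uniform on $\{0,1\}^d$, and let a sample be $(j,\theta_j)$ with $j$ uniform on $[d]$. Fix an integer $g\ge2$ and $\xi\in(0,\frac12)$. Put $n=gr$ for an integer $r$, and $m=\lfloor d/(g-1)\rfloor$.

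The clients first publish their sampled positions, which are independent of $\theta$. Call the clients who sampled a position its *holders*. As $d\to\infty$, the empirical law of the holder sets converges in probability to the law $P$ that includes each client independently with probability $1-e^{-1/(g-1)}>1/g$.

Partition $[n]$ uniformly into blocks $T_1,\dots,T_g$ of size $r$. Enlarge each $T_b$ independently, by uniformly chosen clients, to a set $S_b$ whose size has the law of $|S|$ under $P$ given $|S|\ge r$. By symmetry, $S_b$ has law $P(\,\cdot\mid|S|\ge r)$. Call the tuple $(S_1,\dots,S_g)$ *good* if every $S_b$ meets $S_1$.

With probability tending to one as $r\to\infty$, each enlargement adds a number of clients linear in $n$. For large $r$, therefore, $P(|S|\ge r)>1-\xi$ and the tuple is good with probability above $1-\xi$.

For each good tuple of probability $p$, form $\lfloor(1-\xi)dp/g\rfloor$ disjoint groups of $g$ positions having those holder sets. The demand for a holder set $S$ is at most $(1-\xi)dP(S)/P(|S|\ge r)$. The supply is $dP(S)+o(d)$, so the groups exist with probability tending to one. They cover at least $(1-2\xi)d-O(1)$ positions.

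In each group $(j_1,\dots,j_g)$ and for each $b\ge2$, a client in $S_1\cap S_b$ publishes $\theta_{j_1}+\theta_{j_b}$ modulo two. Every client holds a position in every group, so it learns all grouped labels. Thus $\Delta\le2\xi\log2+o(1)$.

Each label in a group that the server has not sampled remains uniform to the server. A group is missed with probability $(1-g/d)^{\lfloor km\rfloor}\to e^{-kg/(g-1)}$. Therefore
$$R(\lfloor km\rfloor)\ge(1-2\xi)e^{-kg/(g-1)}\log2-o(1).$$
Finally, $\iota\le d\log2/(nm)\to(g-1)\log2/n$. Choose $g$ large and $\xi$ small, then $r$ large, then $d$ large. ∎

## Appendix F: Preliminary Lemmas and Theorems

**(F1) Variational formula** [16]. For any kernel $Q_W$, we have $I(U;V\mid W)\le\mathbb E\,\mathrm{KL}(P_{V|U,W}\|Q_W)$. Equality holds for $Q_W=P_{V|W}$.

**(F2) I-MMSE formula** [14]. Let $\theta\in\mathbb R^d$ have finite second moment, and let $e(u)$ be its minimum mean squared error per coordinate given $Y_u$. Then $I(\theta;Y_k)=\frac d2\int_0^ke(u)\,du$.

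**(F3) Stam's inequality.** In the setting of (F2), $I(\theta;Y_k)\ge-\frac d2\log(1-ke(k))$. This combines Stam's bound $h(Y_k)\ge\frac d2\log(2\pi e\,d/\mathcal J)$ with the identity $\mathcal J=dk(1-ke(k))$ for the trace $\mathcal J$ of the Fisher information of $Y_k$ [14].

**(F4) Donsker–Varadhan inequality** (see [15]). If $\mathbb Ee^{F(U,V)}\le1$ under the product of the marginals, then under the joint law $\mathbb EF^+\le I(U;V)+\log2$ and $\mathbb EF\le I(U;V)$. Suppose also that $U$ consists of $N$ independent samples and that $\varphi_V$ takes values in an interval of length $b$. Then $\mathbb E\sum_{z\in U}\varphi_V(z)$ exceeds its value under the product law by at most $b\sqrt{NI(U;V)/2}$.

**(F5) Slepian–Wolf theorem** [16]. Hash $d$ independent copies of finite sources $U_1,\dots,U_n$ separately and at random, at rates $\rho_i$. Suppose that $\sum_{i\in A}\rho_i>H(U_A\mid U_{A^c},S)$ for every nonempty $A$. Then a decoder with side information $S$ recovers the sources with probability tending to one. Real-valued side information is covered by quantizing it finely.

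**(F6) Gilbert–Varshamov bound.** For $0<x<\frac12$, there is a binary linear code of length $J$ and distance greater than $xJ$ with at most $Jh_2(x)+1$ parity checks.
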